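# Decentralized Proximal Optimization with Hölder-Smooth Local Losses: A log²(1/ε) Lower Bound on Large Networks and Its Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized accelerated proximal gradient method (DAPG) of Ye, Zhou, Luo and Zhang converges linearly when the average loss is $L$-smooth and strongly convex. The smoothness $M$ of the possibly nonconvex local losses costs it only a logarithmic factor. We determine how far this dependence on local regularity can be improved.

Fix the global condition number $\kappa$ and a bound $\lambda$ on the second eigenvalue of the gossip matrix. Let $\gamma_f=-\log(1-1/\sqrt\kappa)$ and $\gamma_W=\operatorname{arccosh}(2/\lambda-1)$. If the local gradients are only $\nu$-Hölder with $0\le\nu<1$, then on worst-case networks of at least $\epsilon^{-(1-\nu)}$ agents the optimal number of rounds to reach distance $\epsilon$ is
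$$(1+o(1))\,\frac{(1-\nu)\log^2(1/\epsilon)}{2\gamma_f\gamma_W}.$$
For $M$-smooth local losses on $m$ agents it is $(1+o(1))\log\min\{m,M/L\}\log(1/\epsilon)/(\gamma_f\gamma_W)$, provided that $\log\min\{m,M/L\}\gg\log\log(1/\epsilon)$.

The lower bounds hold for randomized algorithms with unrestricted messages and polynomially many oracle calls, once the dimension exceeds a polylogarithmic threshold. In the Hölder case, the matching algorithm uses shared randomness and assumes dimension $\epsilon^{-o(1)}$.

## 1 Introduction

We study how many communication rounds a network of $m$ agents needs to solve

$$\min_{x\in\mathbb R^d}h(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\frac1m\sum_{i=1}^mf_i(x).\tag{1}$$

Only agent $i$ can evaluate $f_i$, while the convex regularizer $r$ is public. The average $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.

When every $f_i$ has these same two constants and $r=0$, the order of the complexity is known. Scaman et al. [13], building on Arjevani & Shamir [2], proved a lower bound of order $\sqrt{\kappa/(1-\lambda)}\log(1/\epsilon)$, where $1-\lambda$ is the spectral gap. Kovalev et al. [8] attained it with primal gradients. Methods that lengthen their consensus phase as the accuracy improves [6, 9] pay an additional logarithm of the accuracy. Gradient tracking [4, 11] is a standard way to avoid that logarithm.

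Mudag [18] and its proximal counterpart DAPG [19] move the main assumptions to the average $f$. The local losses may be nonconvex, and their smoothness $M$ appears only inside a logarithm. Kovalev et al. [7] announced that a factor of order $\log(M/L)$ is necessary on static networks. Yarmoshik & Klimenko [17], whose account of [7] we follow, proved a time-varying version for span algorithms. These bounds concern Lipschitz local gradients and leave the constant undetermined. Private nonsmooth terms are known to prevent linear convergence [1, 2], but in those examples the sum is nonsmooth too.

Since $M$ matters so little to DAPG, one may hope to weaken local smoothness and keep a linear rate that does not depend on $m$. We show that this already fails for Hölder gradients, and we compute the cost to leading order. Suppose that local gradients vary by at most $Ls+\omega(s)$ over distance $s$. Put $\tau=\log(1/\epsilon)$ and

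$$\Lambda(s)=\log\min\Big\{m,\,1+\frac{\omega(s)}{Ls}\Big\},\qquad \mathcal I=\int_\epsilon^1\Lambda(s)\,\frac{ds}s,\tag{2}$$

$$\gamma_f=\log\frac{\sqrt\kappa}{\sqrt\kappa-1},\qquad\gamma_W=\log\frac{1+\sqrt{1-\lambda}}{1-\sqrt{1-\lambda}}.\tag{3}$$

Our results are for fixed $\kappa$ and $\lambda$, as $\epsilon\to0$.

1. For every $m$ and $\omega$, some network forces $(1-o(1))\mathcal I/(\gamma_f\gamma_W)$ rounds whenever $\mathcal I\gg\tau\log\tau$. This holds for every randomized algorithm with $N$ oracle calls per agent, in dimension $d\gtrsim\tau^2\log(mN\tau)$. In dimension $d\gtrsim\epsilon^{-2}\log(mN\tau)$, more than half of this bound survives even if every $f_i$ is $\mu$-strongly convex (Theorem 1).

2. A randomized gradient tracking method solves (1) on every network in $(1+o(1))\mathcal I/(\gamma_f\gamma_W)$ rounds whenever $\mathcal I\gg\tau\log(d\tau)$. For Lipschitz local gradients, a deterministic variant needs only $\mathcal I\gg\tau\log\tau$ (Theorem 2).

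3. Together these give the two formulas of the abstract (Corollary 1). The first shows that the second logarithm of the accuracy is unavoidable for Hölder losses on large networks. The second gives the best leading constant for the problem class of DAPG when $\log\min\{m,M/L\}\gg\log\tau$.

## 2 Problem Set-up

This section fixes the function class, the networks and the algorithms. Logarithms are natural. The letter $C$ denotes constants that depend only on $\kappa$, $\lambda$ and a tolerance $\eta$, and it may change from line to line. After rescaling $h$, we assume $\mu=1$ and $L=\kappa>1$.

### 2.1 Function Properties

**Global regularity.** The function $f$ is $1$-strongly convex and has an $L$-Lipschitz gradient. The function $r$ is proper, closed and convex. We write $\mathbf{prox}_{\alpha,r}(x)=\operatorname{argmin}_z\{r(z)+\|z-x\|^2/(2\alpha)\}$.

**Local regularity.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(s)/s$ is nonincreasing. Each $f_i$ is differentiable, and for $x\ne y$,

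$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|+\omega(\|x-y\|).\tag{4}$$

The choice $\omega(s)=(M-L)s$ means that the local gradients are $M$-Lipschitz, which is the property used in the analysis of DAPG [19, Lemma 10]. The choice $\omega(s)=Hs^\nu$ is the Hölder case.

**Normalization.** The minimizer $x^*$ of $h$ satisfies $\|x^*\|\le1$. The root mean square of the vectors $\nabla f_i(0)-\nabla f(0)$ is at most $L+\omega(1)$.

### 2.2 Gossip Matrix

Fix $\lambda\in(0,1)$ and let $m\ge2$. A *gossip matrix* is a symmetric matrix $W$ with $0\preceq W\preceq I$, $W\mathbf 1=\mathbf 1$ and $\lambda_2(W)\le\lambda$. Two agents are neighbors exactly when their entry of $W$ is nonzero.

For $\mathbf x$ with rows $x_1,\dots,x_m$, let $\bar x$ be the mean row, and put
$$\|\mathbf x\|_m^2=\frac1m\sum_i\|x_i\|^2,\qquad\operatorname{dev}(\mathbf x)=\|\mathbf x-\mathbf 1\bar x\|_m.$$
With $\mathsf T_K$ the Chebyshev polynomial of degree $K$, define
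$$\operatorname{Mix}_K(\mathbf x)=\frac{\mathsf T_K(2W/\lambda-I)}{\mathsf T_K(2/\lambda-1)}\,\mathbf x.$$
This takes $K$ rounds. The following facts are standard [3, 13].

**Proposition 1.** *The map $\operatorname{Mix}_K$ preserves $\bar x$ and multiplies $\operatorname{dev}(\mathbf x)$ by at most $2e^{-\gamma_WK}$. The network has diameter at most $\lceil\log(2m)/\gamma_W\rceil$.*

### 2.3 Algorithms

The agents know $W$, $r$ and all parameters, and they share a random seed. In one round, each agent sends arbitrary messages to its neighbors. Before, between and after rounds, agent $i$ may query the value and gradient of $f_i$ at adaptively chosen points. All actions are measurable functions of the seed and the agent's history. We make no span assumption.

An algorithm has *budget* $(Q,N)$ if it always uses at most $Q$ rounds and at most $N$ queries per agent. It is *$\epsilon$-accurate* if, on every instance, the mean $\bar x$ of the agents' outputs satisfies $\|\bar x-x^*\|\le\epsilon$ with probability at least $2/3$. A function value guarantee $h(\bar x)-h(x^*)\le\epsilon^2/2$, of the kind stated in [19], implies this inequality.

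## 3 The Lower Bound

### 3.1 Sketch of the Main Proof Techniques

As in [7, 17], we place the important parts of the objective on small sets of agents that are far apart. Here the size of these sets depends on the scale. By (4), a part that matters at distance $s$ from the solution can be held by a fraction of about $e^{-\Lambda(s)}$ of the agents. We therefore write the objective as a sum of increments whose gradients are uniformly of order $q^t$, and we give each increment to its own set.

The sharp constant requires two extremal objects. The first is a sequence of increments with $q$ close to $1-1/\sqrt\kappa$ that a randomized algorithm must discover in order. The second is a network in which many sets of mass $p$ lie at mutual distance close to $\log(1/p)/\gamma_W$. Discovering increment $t$ then costs about $\Lambda(q^t)/\gamma_W$ rounds, and these costs add up to about $\mathcal I/(\gamma_f\gamma_W)$.

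### 3.2 Complexity Analysis

**Definition 1.** Let $q,c\in(0,1)$, $\vartheta\in(0,\frac12]$ and $T\le d$. A *$(q,c,\vartheta)$-chain of length $T$* assigns functions $F_0,\dots,F_T$ to every orthonormal tuple $u_1,\dots,u_T$ in $\mathbb R^d$. With
$$\xi_j=cq^j,\qquad x_j^*=\sum_{i\le j}\xi_iu_i,\qquad\Delta_t=F_t-F_{t-1},$$
the following properties must hold.

- **(a)** Each $F_t$ is $L$-smooth and $1$-strongly convex, and depends only on the $u_j$ with $j\le t+1$. The minimizer of $F_T$ is $x_T^*$, and $\|x_T^*\|\le1$.
- **(b)** We have $\|\nabla\Delta_t\|\le4q^t$ everywhere, and $\nabla\Delta_t(0)=0$.
- **(c)** There is a function $\Delta_t^0$, independent of the tuple, that has the same value and gradient as $\Delta_t$ at every $x$ satisfying
$$|\langle u_j,x\rangle|\le\vartheta\|x-x^*_{j-1}\|\qquad\text{for }j\in\{t,t+1\},\ j\le T.\tag{5}$$

Our first chain approaches the exact centralized rate of Drori & Taylor [5], whose construction inspired it. Using flat regions against randomized algorithms follows Woodworth & Srebro [16]. The flat regions in (5) scale with the distance to $x^*_{j-1}$, which keeps the required dimension polylogarithmic.

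**Lemma 1.** *For every $q\in(0,e^{-\gamma_f})$ there are $c,c'>0$, depending only on $q$ and $\kappa$, such that a $(q,c,c'/T)$-chain of length $T$ exists for every $T\le d$.*

The second chain is a truncated form of Nesterov's quadratic [10]. Put $\gamma_{\rm cvx}=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, and note that $\gamma_{\rm cvx}<2\gamma_f$.

**Lemma 2.** *For every $q\in(0,e^{-\gamma_{\rm cvx}})$ there are $c,c',T_0>0$, depending only on $q$ and $\kappa$, such that a $(q,c,c'q^T)$-chain of length $T$ with convex increments exists whenever $T_0\le T\le d$.*

The next lemma provides the network.

**Lemma 3.** *For every $\gamma>\gamma_W$ there is $C_0=C_0(\gamma,\lambda)\ge1$ with the following property. Suppose that $D=\lfloor\log(m/(C_0T))/(2\gamma)\rfloor\ge1$. Then there are a gossip matrix on $m$ agents and disjoint sets of agents $A_{t,j}$, for $1\le t\le T$ and $1\le j\le D$, such that*
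$$\frac{|A_{t,j}|}m\ge\frac{e^{-2\gamma(j+1)}}{C_0T},\qquad\operatorname{dist}(A_{t,j},A_{t',j'})=j+j'\quad(t\ne t').$$

The three lemmas are proved in Appendix C. We now combine them.

**Theorem 1 (Main Theorem).** *Fix $\kappa>1$ and $\lambda,\eta\in(0,1)$. There is $C$ such that for every $m$, every modulus $\omega$ and every $\epsilon\le1/C$, the following statements hold, already for $r=0$.*

*(i) There is a gossip matrix on $m$ agents on which every $\epsilon$-accurate algorithm with budget $(Q,N)$ in dimension $d\ge C\tau^2\log(mN\tau)$ satisfies*
$$Q\ge(1-\eta)\frac{\mathcal I}{\gamma_f\gamma_W}-C\tau\log\tau.$$

*(ii) If accuracy is required only on instances in which every $f_i$ is $\mu$-strongly convex, the same statement holds with $\gamma_{\rm cvx}$ in place of $\gamma_f$, in dimension $d\ge C\epsilon^{-2}\log(mN\tau)$.*

*Proof.* We prove (i). For (ii), replace Lemma 1 by Lemma 2 and $\gamma_f$ by $\gamma_{\rm cvx}$. The local losses below are then strongly convex, because the increments are convex.

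Choose $q<e^{-\gamma_f}$ and $\gamma>\gamma_W$ with $\gamma\log(1/q)\le\gamma_f\gamma_W/(1-\eta/2)$. Take the chain of Lemma 1, with $T$ the largest integer such that $cq^T\ge2\epsilon$. Define
$$D_t=\Big\lfloor\frac{\Lambda(q^t)-\log(16C_0T)}{2\gamma}\Big\rfloor-1,\qquad 1\le t\le T.$$
This sequence is nondecreasing and at most $D$. We claim that

$$Q\ge2\sum_{t=1}^{T-2}D_t.\tag{6}$$

By Lemma 5 in Appendix B, the right side is at least $\mathcal I/(\gamma\log(1/q))-C\mathcal I/\tau-C\tau\log\tau$. So (6) proves the theorem for small $\epsilon$.

If $D_{T-2}\le0$, then (6) is trivial on any network. Otherwise we use the network of Lemma 3.

*The instance.* Let $t_0$ be the number of indices $t$ with $D_t\le0$, so that $t_0\le T-3$. For $t>t_0$, put $A_t=A_{t,D_t}$ and $p_t=|A_t|/m$. Set
$$f_i=F_{t_0}+\Delta_t/p_t\quad(i\in A_t),\qquad f_i=F_{t_0}\quad\text{for all other }i.$$
Then $f=F_T$, and all local gradients agree at $0$.

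To check (4), let $t>t_0$. Then $e^{\Lambda(q^t)}\ge16$, so $\omega(q^t)\ge Lq^t$, and
$$p_t\ge16e^{-\Lambda(q^t)}\ge\frac{8Lq^t}{\omega(q^t)}.$$
By (a) and (b), $\nabla\Delta_t$ varies by at most $8L\min\{s,q^t\}$ over distance $s$. Hence $\nabla\Delta_t/p_t$ varies by at most $\omega(q^t)\min\{s/q^t,1\}\le\omega(s)$, as required.

*The delayed run.* Draw the orthonormal tuple uniformly at random. Define times
$$Q_{t_0+1}=0,\qquad Q_{t+1}=Q_t+D_t+D_{t+1}.$$
In the *delayed run*, a query made in $A_t$ after fewer than $Q_t$ rounds is answered using $F_{t_0}+\Delta_t^0/p_t$. We call such a query *early*. All other queries are answered truthfully.

Consider an early query $x$ made in $A_t$. Necessarily $t\ge t_0+2$. A truthful answer given in $A_s$ can influence $x$ only if
$$Q_s+\operatorname{dist}(A_s,A_t)<Q_t.$$
This fails for $s\ge t$. It also fails for $s=t-1$, where the two sides are equal. By (a), $x$ is therefore a function of the seed and of $u_1,\dots,u_{t-1}$.

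For $j\ge t$, condition on the seed and on $u_1,\dots,u_{j-1}$. The vector $u_j$ is then uniform on the unit sphere of a subspace of dimension at least $d-T$, and $\langle u_j,x\rangle=\langle u_j,x-x^*_{j-1}\rangle$. By the standard bound on spherical caps, the inequality in (5) fails with probability at most $2e^{-(d-T)\vartheta^2/2}$.

*The output.* Suppose that (6) fails. Then $Q<Q_{T-1}$, so no query in $A_{T-1}\cup A_T$ is answered truthfully in the delayed run. The mean output $\bar x$ of that run depends only on the seed and on $u_1,\dots,u_{T-1}$. Thus
$$|\langle u_T,\bar x\rangle|\le\vartheta\|\bar x-x^*_{T-1}\|,$$
except with the same small probability. When this inequality holds,
$$\|\bar x-x_T^*\|^2=\|\bar x-x^*_{T-1}\|^2-2\xi_T\langle u_T,\bar x\rangle+\xi_T^2\ge(1-\vartheta^2)\xi_T^2>\epsilon^2.$$

We have imposed at most $2mN+1$ inequalities. By the assumption on $d$, they all hold with probability greater than $2/3$. In that event, (c) shows that every early answer is also the true answer, so the real run coincides with the delayed run and fails. Averaging over the tuple gives a fixed instance on which the algorithm succeeds with probability less than $1/3$. This contradiction proves (6). $\square$

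**Remark 1.** For a constant modulus $\omega\equiv H$, the instance satisfies $\|\nabla f_i-\nabla F_{t_0}\|\le H/2$, and hence $\|\nabla f_i-\nabla f\|\le H$ everywhere. The lower bound for $\nu=0$ therefore also holds under the usual assumption of uniformly bounded gradient heterogeneity.

## 4 A Matching Algorithm

Like DAPG, our algorithm imitates a centralized method by multi-consensus and gradient tracking. Three changes give the sharp constant:

- The centralized method contracts distances at the exact rate $1-1/\sqrt\kappa$.
- Query points are rounded to a randomly shifted grid, a device from Saks & Zhou [12]. This hides the behavior of the local gradients far below the current scale.
- Query points and gradient trackers are mixed simultaneously, and the gradients are refreshed as the query points improve. Each of the two consensus tasks takes about $\Lambda/\gamma_W$ rounds, and the overlap lets us pay this only once.

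Let $\alpha=1/\sqrt\kappa$ and $\rho=1-\alpha=e^{-\gamma_f}$. Define the $C$-Lipschitz map $\mathcal T(y,z,s)=(y^+,z^+)$ by

$$z^+=\mathbf{prox}_{\alpha,r}\big(\rho z+\alpha(y-s)\big),\qquad y^+=\rho^2y+\frac\alpha{1+\alpha}\big((2+\rho)z^+-\rho^2z\big).\tag{7}$$

With $s=\nabla f(y)$, this is a proximal form of the triple momentum method [15]. We recall such a proximal extension from [14] and claim no novelty for it. We need the following perturbed version, which is proved in Appendix C.

**Lemma 4.** *Let $y_0=z_0=0$ and $(y_{t+1},z_{t+1})=\mathcal T(y_t,z_t,\nabla f(y_t))+e_t$, where $\|e_t\|\le\rho^t/T$ for $t<T$. Then $\|y_t-x^*\|+\|z_t-x^*\|\le C\rho^t$ for all $t\le T$.*

For sufficiently large constants $C_1$ and $C_2$, put
$$T=\lceil\tau/\gamma_f+C_1\rceil,\qquad P=C_2dT,\qquad M_t=L+\omega(\rho^t)/\rho^t.$$
The sequence $M_t$ is nondecreasing. Let $K_t$ be the least integer $K\ge2$ such that

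$$K\big(2e^{-\gamma_WK}\big)^{K-1}\le\frac L{P^4M_t}.\tag{8}$$

Let $U_0,U_1,\dots$ be shared independent uniform variables on $[0,1]$. Define, coordinate by coordinate,
$$R_t(y)=w_t\lfloor y/w_t+U_t\rfloor,\qquad w_t=\rho^t/P.$$

> **Algorithm 1** (Overlapped multi-consensus)
>
> Initialize $\mathbf y=\mathbf z=0$ and $s_i=g_i=\nabla f_i(0)$. For $t=0,\dots,T-1$:
>
> 1. If $M_t/L>m$, replace $(y_i,z_i)$ by the exact mean, run all remaining steps of (7) with $s=\nabla f(y)$, and go to the output. Compute each exact mean by flooding.
> 2. Otherwise, perform $K_t$ passes of the following updates:
>    - $g_i'=\nabla f_i(R_t(y_i))$, reusing $g_i$ if the query point has not changed;
>    - $(\mathbf y,\mathbf z,\mathbf s)\leftarrow\operatorname{Mix}_{K_t}(\mathbf y,\ \mathbf z,\ \mathbf s+\mathbf g'-\mathbf g)$, and then $\mathbf g\leftarrow\mathbf g'$.
> 3. Set $(y_i,z_i)\leftarrow\mathcal T(y_i,z_i,s_i)$.
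>
> Agent $i$ outputs $z_i$.

**Theorem 2.** *Fix $\kappa>1$ and $\lambda,\eta\in(0,1)$. There is $C$ such that for every gossip matrix, every instance of Section 2.1 and every $\epsilon\le1/C$, Algorithm 1 has budget $(Q,Q+1)$ with*
$$Q\le(1+\eta)\frac{\mathcal I}{\gamma_f\gamma_W}+C\tau\log(d\tau).$$
*With probability at least $2/3$, it achieves $\|\mathbf z-\mathbf 1x^*\|_m\le\epsilon$ and makes at most $\tau/\gamma_f+C$ gradient calls per agent on average.*

*If $\omega(s)=(M-L)s$, a deterministic variant has the same accuracy and budget, with $\log\tau$ in place of $\log(d\tau)$.*

*Proof.* Let $\bar y_t,\bar z_t$ be the means at the start of iteration $t$. The passes do not change them, and they preserve the identity $\bar s=\bar g$. Write $\mathbf G(x)$ for the matrix with rows $\nabla f_i(x)$. By (4),

$$\|\nabla f_i(x)-\nabla f_i(x')\|\le M_t\max\{\|x-x'\|,\rho^t\}.\tag{9}$$

*Rounding.* The point $\bar y_t$ is independent of $U_t$. So, with probability at least $1-2dT/P\ge2/3$, every coordinate of $\bar y_t/w_t+U_t$ is more than $1/P$ from the integers, for all $t$. We assume this event from now on.

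If $\|y-\bar y_t\|\le\rho^t/P^2$, then $R_t(y)=R_t(\bar y_t)$. For any other $y$,
$$\|R_t(y)-R_t(\bar y_t)\|\le\|y-\bar y_t\|+\rho^t\le2P^2\|y-\bar y_t\|.$$
Together with (9), this gives, for every $y$,

$$\|\nabla f_i(R_t(y))-\nabla f_i(R_t(\bar y_t))\|\le2P^2M_t\|y-\bar y_t\|.\tag{10}$$

*Induction.* We show that, until flooding begins, the means satisfy the hypothesis of Lemma 4 and iteration $t$ starts with

$$\operatorname{dev}(\mathbf y,\mathbf z)\le\frac{\rho^t}{P^3},\qquad\operatorname{dev}(\mathbf s)\le M_t\rho^t,\qquad\|\mathbf g-\mathbf G(\bar y_t)\|_m\le CM_t\rho^t.\tag{11}$$

The constants $C$ in this induction do not depend on $C_1$ or $C_2$. The normalization gives (11) at $t=0$.

Write $K=K_t$, $\zeta=2e^{-\gamma_WK}$ and $\mathbf g^\circ=\mathbf G(R_t(\bar y_t))$. For large $C_2$, (8) forces $\zeta\le1/2$. Let $\mathbf g^k$ be the value of $\mathbf g$ after $k$ passes. By Proposition 1 and (9)–(11),
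$$\|\mathbf g^0-\mathbf g^\circ\|_m\le CM_t\rho^t,\qquad\|\mathbf g^k-\mathbf g^\circ\|_m\le\zeta^{k-1}M_t\rho^t\quad(k\ge1).$$
The correction added in pass $k$ is mixed $K-k+1$ times. After all passes, therefore,
$$\operatorname{dev}(\mathbf s)\le\zeta^KM_t\rho^t+\sum_{k=1}^K\zeta^{K-k+1}\|\mathbf g^k-\mathbf g^{k-1}\|_m\le CK\zeta^{K-1}M_t\rho^t\le\frac{C\rho^t}{P^4}.$$
The last bound also holds for $\operatorname{dev}(\mathbf y,\mathbf z)$. Moreover,
$$\|\bar s-\nabla f(\bar y_t)\|\le\zeta^{K-1}M_t\rho^t+L\sqrt d\,w_t\le C\sqrt d\,\rho^t/P.$$

Since $\mathcal T$ is Lipschitz, Step 3 leaves $\operatorname{dev}(\mathbf y,\mathbf z)\le C\rho^t/P^4$, and the means follow (7) with an error $\|e_t\|\le C\sqrt d\,\rho^t/P$. For large $C_2$, this gives $\|e_t\|\le\rho^t/T$ and the first two parts of (11) at $t+1$.

Lemma 4, applied up to step $t+1$, now gives $\|R_t(\bar y_t)-\bar y_{t+1}\|\le C\rho^t$. Combining this with (9), $\|\mathbf g^K-\mathbf g^\circ\|_m\le M_t\rho^t$ and $M_t\le M_{t+1}$ yields the third part of (11). Its constant does not depend on the one at step $t$, so the induction closes.

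Once flooding begins, the errors $e_t$ vanish. In either case Lemma 4 gives $\|\mathbf z-\mathbf 1x^*\|_m\le C\rho^T\le\epsilon$ at the end.

*Rounds.* Condition (8) implies $K_t\le\sqrt{\log(P^4M_t/L)/\gamma_W}+C$. An iteration with $M_t/L\le m$ thus takes
$$K_t^2\le(1+\eta/2)\Lambda(\rho^t)/\gamma_W+C\log P$$
rounds. By Proposition 1, the same bound covers one flood when $M_t/L>m$. The switch to flooding costs one additional flood. Summing with Lemma 5 gives the bound on $Q$.

*Gradient calls.* An agent makes one initial call and at most one call per pass or flood, so it makes at most $Q+1$ calls. By Markov's inequality, at most a fraction $\zeta^{2(k-1)}/P^2$ of the agents have $R_t(y_i)\ne R_t(\bar y_t)$ in pass $k$. The average number of calls in an iteration is therefore at most $1+3/P^2$, and the average total is at most $T+2$.

*Lipschitz gradients.* If $\omega(s)=(M-L)s$, let $R_t$ be the identity and take $P=C_2T$. Then (10) always holds, and the rounding error $L\sqrt d\,w_t$ disappears. The induction and the budget calculation apply with $d$ replaced by $1$. $\square$

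Let $Q^*$ be the least $Q$ such that every gossip matrix on $m$ agents admits an $\epsilon$-accurate algorithm with budget $(Q,\lceil md/\epsilon\rceil)$.

**Corollary 1.** *Fix $\kappa$ and $\lambda$, and let $\epsilon\to0$. Let $m$ and $d$ vary with $\epsilon$, subject to $d\ge\tau^3\log(m/\epsilon)$.*

*(i) If $\omega(s)=Hs^\nu$ with fixed $H>0$ and $\nu\in[0,1)$, and if $m\ge\epsilon^{-(1-\nu)}$ and $\log d=o(\tau)$, then*
$$Q^*=(1+o(1))\frac{(1-\nu)\log^2(1/\epsilon)}{2\gamma_f\gamma_W}.$$

*(ii) If $\omega(s)=(M-L)s$, where $M$ varies so that $\log\min\{m,M/L\}/\log\tau\to\infty$, then*
$$Q^*=(1+o(1))\frac{\log\min\{m,M/L\}\,\log(1/\epsilon)}{\gamma_f\gamma_W}.$$

*Proof.* For small $\epsilon$, the dimension condition of Theorem 1(i) holds with $N=\lceil md/\epsilon\rceil$. Algorithm 1 respects this query budget because $\mathcal I\le\tau\log m$.

In (i), $\Lambda(s)=(1-\nu)\log(1/s)+O(1)$ on $[\epsilon,1]$, so $\mathcal I=(1-\nu)\tau^2/2+O(\tau)$. In (ii), $\mathcal I=\tau\log\min\{m,M/L\}$, and we use the deterministic variant. In both cases the additive terms in Theorems 1 and 2 are $o(\mathcal I)$, and $\eta$ is arbitrary. $\square$

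**Remark 2.** In the regime of Corollary 1(i), the optimal convergence is root-exponential:
$$\epsilon=\exp\Big(-\sqrt{(2+o(1))\gamma_f\gamma_WQ^*/(1-\nu)}\Big).$$
A large network is necessary for this. For fixed $m$, flooding gives a linear rate with overhead $\log m$.

**Remark 3.** For large $\kappa$ and a small spectral gap, $1/(\gamma_f\gamma_W)$ is asymptotic to $\frac12\sqrt{\kappa/(1-\lambda)}$. Corollary 1(ii) thus identifies the best leading constant for a bound of the type proved for DAPG, when local smoothness dominates its logarithmic factor. Our lower-order terms depend on $\kappa$ and $\lambda$, so we make no claim about the $\log\kappa$ overhead at bounded $M/L$.

**Remark 4.** We count rounds, whereas [19] counts products $W\mathbf x$. Theorem 1 applies to both measures. Algorithm 1 sends three vectors per round before flooding and longer messages afterwards, so sharpness of the constant is claimed only for rounds.

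## 5 Conclusion

For a fixed global condition number and spectral gap, and in the dimension ranges above, local irregularity enters the communication complexity of (1) through the integral $\mathcal I$. When $\mathcal I$ dominates the additive terms, the complexity is asymptotic to $\mathcal I/(\gamma_f\gamma_W)$. In particular, a linear rate independent of the network size cannot be extended from Lipschitz to Hölder local gradients, even for strongly convex local losses. Our sharp instance allows nonconvex local losses, as DAPG does. The exact constant for convex local losses is not determined here.

## References

[1] Alghunaim, S. A., Ryu, E. K., Yuan, K., & Sayed, A. H. (2019). Decentralized proximal gradient algorithms with linear convergence rates. arXiv:1909.06479.

[2] Arjevani, Y. & Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

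[3] Chung, F. R. K., Faber, V., & Manteuffel, T. A. (1994). An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM Journal on Discrete Mathematics*, 7(3).

[4] Di Lorenzo, P. & Scutari, G. (2016). NEXT: In-network nonconvex optimization. *IEEE Transactions on Signal and Information Processing over Networks*, 2(2).

[5] Drori, Y. & Taylor, A. (2022). On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68.

[6] Jakovetić, D., Xavier, J., & Moura, J. M. F. (2014). Fast distributed gradient methods. *IEEE Transactions on Automatic Control*, 59(5).

[7] Kovalev, D. A., Kupavskii, A. B., Rogozin, A. V., & Yarmoshik, D. V. (2026). On the complexity of decentralized optimization via global function parameters. *Uspekhi Mat. Nauk*, 81(3), 163–164.

[8] Kovalev, D., Salim, A., & Richtárik, P. (2020). Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS*.

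[9] Li, H., Fang, C., Yin, W., & Lin, Z. (2020). Decentralized accelerated gradient methods with increasing penalty parameters. *IEEE Transactions on Signal Processing*, 68.

[10] Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.

[11] Qu, G. & Li, N. (2017). Harnessing smoothness to accelerate distributed optimization. *IEEE Transactions on Control of Network Systems*, 5(3).

[12] Saks, M. & Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58(2).

[13] Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., & Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.

[14] Upadhyaya, M., Berg Thomsen, D., Dieuleveut, A., & Taylor, A. B. (2026). An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. Preprint (cited from memory).

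[15] Van Scoy, B., Freeman, R. A., & Lynch, K. M. (2018). The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2(1).

[16] Woodworth, B. & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

[17] Yarmoshik, D. & Klimenko, M. (2026). A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.

[18] Ye, H., Luo, L., Zhou, Z., & Zhang, T. (2020). Multi-consensus decentralized accelerated gradient descent. arXiv:2005.00797.

[19] Ye, H., Zhou, Z., Luo, L., & Zhang, T. (2020). Decentralized accelerated proximal gradient descent. *NeurIPS*.

## A Proof of Proposition 1

The matrix of $\operatorname{Mix}_K$ is symmetric and fixes $\mathbf 1$. On $\mathbf 1^\perp$, the spectrum of $2W/\lambda-I$ lies in $[-1,1]$. Since $2/\lambda-1=\cosh\gamma_W$, the norm of $\operatorname{Mix}_K$ on that subspace is at most $1/\cosh(\gamma_WK)<2e^{-\gamma_WK}$.

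If $K\ge\log(2m)/\gamma_W$, every entry of the matrix differs from $1/m$ by less than $1/m$, and so it is positive. A polynomial of degree $K$ in $W$ has zero entries between agents at distance more than $K$. Hence the diameter is at most $K$. $\square$

## B An Auxiliary Lemma

**Lemma 5.** *Fix $q\in(0,1)$ and $B>0$. Suppose that $\tau\ge1$ and $|T\log(1/q)-\tau|\le B$. Then*
$$\max_{0\le t\le T}\Lambda(q^t)+\Big|\sum_{t=1}^T\Lambda(q^t)-\frac{\mathcal I}{\log(1/q)}\Big|=O_{q,B}\Big(\tau+\frac{\mathcal I}\tau\Big).$$

*Proof.* The two monotonicity properties of $\omega$ make $v\mapsto\Lambda(e^{-v})$ nondecreasing and $1$-Lipschitz. This function is nonnegative and has mean $\mathcal I/\tau$ on $[0,\tau]$. It is therefore at most $\mathcal I/\tau+\tau+B$ on $[0,\tau+B]$.

Compare its integral with the Riemann sum of step $\log(1/q)$. Each of the $T$ cells contributes an error of at most $\log^2(1/q)$. The mismatch at the right endpoint contributes at most $B(\mathcal I/\tau+\tau+B)$. $\square$

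## C Proof of Core Lemmas

Both chains use the function
$$\psi(s)=\begin{cases}0,&0\le s\le1,\\(s-1)^2/2,&1\le s\le2,\\s-3/2,&s\ge2.\end{cases}$$
It satisfies $s-3/2\le\psi(s)\le s$. The function $x\mapsto\psi(\|x\|)$ is convex and $1$-Lipschitz, and its gradient is $1$-Lipschitz.

### C.1 Proof of Lemma 1

Choose $\beta$ with $1/(1-q)<\beta<\sqrt\kappa$. Put $\ell=\beta^2-1$, $\xi_j=q^j/\beta$ for $j\le T$, and $\xi_{T+1}=0$. Then

$$\|x_T^*-x^*_{j-1}\|\le\frac{\xi_j}{1-q}\le q^j.\tag{12}$$

Define
$$k=\frac{\beta^2}\ell(\beta-1-\beta q^2),\qquad\sigma=k-\frac{\beta(\beta-1)}\ell=\frac\beta\ell\big((\beta-1)^2-\beta^2q^2\big)>0.$$
On $\mathbb R^T$, consider
$$\varphi_0(y)=-\beta\xi_1y_1,\qquad\varphi_j(y)=\big[(\beta-1)\xi_jy_j-\beta\xi_{j+1}y_{j+1}-k\xi_j^2\big]_+\quad(1\le j\le T).$$
Let $\Phi_t=\sum_{j=0}^t\varphi_j$, and let
$$G_t(y)=\min_p\Big\{\Phi_t(p)+\frac\ell2\|p-y\|^2\Big\}$$
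be its Moreau envelope. The function $G_t$ is convex and $\ell$-smooth. At the minimizer $p$ we have $\nabla G_t(y)=\ell(y-p)\in\partial\Phi_t(p)$. Consequently

$$\partial_jG_t(y)=\xi_j\big((\beta-1)b_j-\beta b_{j-1}\big)\tag{13}$$

for some $b_j\in[0,1]$ with $b_0=1$ and $b_j=0$ for $j>t$. In particular, $|\partial_jG_t|\le q^j$.

For a small constant $c_0\le1/3$, put $\theta=c_0/T$ and $\vartheta=\theta(\beta-1-\beta q)/(2\beta)$. Define
$$Y_j(x)=\langle u_j,x\rangle-\theta q^j\psi\Big(\frac{\|x-x^*_{j-1}\|}{q^j}\Big),\qquad F_t(x)=\frac{\frac12\|x\|^2+G_t(Y(x))}{1-c_0}.$$

*Property (a).* The function $G_t$ depends only on the coordinates $y_j$ with $j\le t+1$, and $Y_j$ depends only on $u_1,\dots,u_j$. This gives the required dependence of $F_t$ on the tuple.

The Jacobian of $Y$ has norm at most $1+\theta\sqrt T\le1+c_0$, and $\nabla Y_j$ is $\theta q^{-j}$-Lipschitz. Since $\sum_j|\partial_jG_t|\,\theta q^{-j}\le c_0$, the gradient of $G_t\circ Y$ is Lipschitz with constant $\ell(1+c_0)^2+c_0$. The same sum and the convexity of $G_t$ give
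$$G_t(Y(x'))\ge G_t(Y(x))+\langle\nabla(G_t\circ Y)(x),x'-x\rangle-\frac{c_0}2\|x'-x\|^2.$$
Thus $F_t$ is $1$-strongly convex. It is $\kappa$-smooth for small $c_0$, because $1+\ell=\beta^2<\kappa$.

By (12), $Y(x_T^*)=\xi$ and $\nabla Y_j(x_T^*)=u_j$. At $p=(\beta^2/\ell)\xi$, the choice of $k$ makes the argument of every hinge nonnegative. Taking all $b_j=1$ shows that $-\xi\in\partial\Phi_T(p)$. Since also $\ell(\xi-p)=-\xi$, we get $\nabla G_T(\xi)=-\xi$, and hence $\nabla F_T(x_T^*)=0$. The bound $\|x_T^*\|\le1$ follows from (12).

*Property (c).* Let $x$ satisfy (5), and put $y=Y(x)$ and $R=\|x-x_T^*\|$. By (12) and the bounds on $\psi$,
$$|y_j+\theta R|\le\vartheta R+4\theta q^t\qquad(j\in\{t,t+1\},\ j\le T).$$
Therefore, for small $c_0$,
$$(\beta-1)y_t-\beta qy_{t+1}\le-\theta R(\beta-1-\beta q)+2\beta(\vartheta R+4\theta q^t)=8\beta^2\theta\xi_t\le\sigma\xi_t.$$
For $t=T$, the same bound holds with the term in $y_{t+1}$ omitted.

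Let $p$ be the minimizer defining $G_{t-1}(y)$. By (13), $p_t\le y_t+\beta\xi_t/\ell$, and $p_{t+1}=y_{t+1}$ if $t<T$. The definition of $\sigma$ now gives $\varphi_t(p)=0$, so $G_t(y)=G_{t-1}(y)$. Since $\Delta_t\ge0$ everywhere and $\Delta_t(x)=0$, also $\nabla\Delta_t(x)=0$. Thus (c) holds with $\Delta_t^0=0$.

*Property (b).* The origin satisfies (5), so $\nabla\Delta_t(0)=0$.

The hinge $\varphi_t$ is $2q^t$-Lipschitz. The minimizer $p$ defining $G_t(y)$ is also the minimizer defining $G_{t-1}(y-v/\ell)$, for some $v\in\partial\varphi_t(p)$. Proximal maps are nonexpansive, so $\|\nabla G_t(y)-\nabla G_{t-1}(y)\|\le2q^t$. It follows that
$$\|\nabla\Delta_t\|\le2q^t\,\frac{1+c_0}{1-c_0}\le4q^t.\qquad\square$$

### C.2 Proof of Lemma 2

The assumption on $q$ lets us choose $\ell$ with $q/(1-q)^2<\ell<(\kappa-1)/4$. Put
$$\xi_j=(1-q)q^j,\qquad v_j=\sum_{j<i\le T}\xi_i\le q^{j+1},\qquad\delta=\big((1-q)^2-q/\ell\big)q^T,\qquad\vartheta=\delta/6.$$
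Let $e(x)=\psi(\|x\|)$, $F_0(x)=\frac12\|x\|^2-v_0\langle u_1,x\rangle$ and $\Delta_T=0$. For $1\le t<T$, define
$$S_t(x)=\langle u_t-u_{t+1},x\rangle-\delta-\delta e(x),$$
$$\Delta_t(x)=v_t\delta e(x)+\max_{0\le v\le v_t}\Big\{vS_t(x)-\frac{v^2}{2\ell}\Big\}.$$
For each $v$, the total coefficient of $e(x)$ is $(v_t-v)\delta\ge0$. So $\Delta_t$ is convex, and every $F_t$ is $1$-strongly convex. With $v$ the maximizer,
$$\nabla\Delta_t=v(u_t-u_{t+1})+(v_t-v)\delta\nabla e.$$
This has norm at most $4q^t$ and vanishes at $0$, which proves (b).

The map $(S_t)_t$ has Jacobian of norm at most $2+\delta\sqrt T$, and the maximizer is an $\ell$-Lipschitz function of $S_t$. Hence every $F_t$ is smooth with constant $1+\ell(2+\delta\sqrt T)^2+\delta\sum_jv_j$. This is at most $\kappa$ for large $T$.

All points $x_j^*$ lie in the unit ball, where $e$ and $\nabla e$ vanish. Also
$$S_t(x_T^*)=(1-q)^2q^t-\delta\ge v_t/\ell,$$
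so the maximizer at $x_T^*$ is $v_t$. The coefficient of $u_j$ in $\nabla F_T(x_T^*)$ is then $\xi_j+v_j-v_{j-1}=0$. This proves (a).

Finally, (5) gives
$$\langle u_t-u_{t+1},x\rangle\le\frac{\delta(1+\|x\|)}3\le\delta(1+e(x)).$$
So $S_t(x)\le0$, and (c) holds with $\Delta_t^0=v_t\delta e$. $\square$

### C.3 Proof of Lemma 3

We have $\tanh^2(\gamma/2)>\tanh^2(\gamma_W/2)=1-\lambda$. We can therefore choose $b$ with
$$\frac{1-\lambda}{2(\cosh\gamma-1)}<b<\frac1{2(\cosh\gamma+1)}.$$
With $b_0=1-2b\cosh\gamma$, the interval $[b_0-2b,b_0+2b]$ lies inside $(0,\lambda)$.

For a large constant $n_*$, put $n_j=\lceil n_*e^{2\gamma(D-j)}\rceil$ for $1\le j\le D$, and $n_{D+1}=0$. Give $A_{t,j}$ exactly $n_j$ agents. The claimed mass bound follows from the definition of $D$. The remaining $n_0=m-T\sum_{j\ge1}n_j$ agents form a hub. Once $n_*$ is fixed, a large $C_0$ makes $n_0\ge m/2$ and makes $Tn_1/n_0$ as small as we wish.

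Let $B$ be the symmetric tridiagonal $D\times D$ matrix with off-diagonal entries $b$ and diagonal entries
$$B_{11}=1-b\Big(e^\gamma+\sqrt{\frac{n_2}{n_1}}\Big),\qquad B_{jj}=1-b\Big(\sqrt{\frac{n_{j-1}}{n_j}}+\sqrt{\frac{n_{j+1}}{n_j}}\Big)\quad(j\ge2).$$
As $n_*\to\infty$, uniformly in $D$, we have $B_{jj}\to b_0$ for $j<D$ and $B_{DD}\to b_0+be^{-\gamma}$. The last row has at most one off-diagonal entry. For large $n_*$, Gershgorin's theorem therefore gives $\iota I\preceq B\preceq\lambda I$ with a constant $\iota>0$.

Form a symmetric matrix $\widehat W$ from $T$ diagonal copies of $B$ and one additional index $0$ for the hub. The nonzero entries in the hub row are
$$\widehat W_{0,(t,1)}=be^\gamma\sqrt{n_1/n_0},\qquad\widehat W_{00}=1-Tbe^\gamma n_1/n_0.$$
By construction, $\widehat W$ fixes the vector whose entries are the square roots of the set sizes. By Cauchy interlacing, all its other eigenvalues are at most $\lambda$. Its Schur complement at the hub is at least
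$$1-\big(be^\gamma+b^2e^{2\gamma}/\iota\big)\frac{Tn_1}{n_0},$$
which is positive for large $C_0$. Hence $\widehat W\succeq0$.

Let the columns of $V$ be the normalized indicator vectors of the hub and of the sets $A_{t,j}$, and put $W=V\widehat WV^\top$. Then $W\mathbf 1=\mathbf 1$, and $W$ has the same nonzero eigenvalues as $\widehat W$. So $W$ is a gossip matrix. Its edges join agents in the same set, in consecutive sets of one branch, or in the hub and some $A_{t,1}$. This gives the stated distances. $\square$

### C.4 Proof of Lemma 4

The recursion is unchanged by translations and by moving a linear term from $f$ to $r$. We may thus assume that $x^*=0$, $f(0)=0$, $\nabla f(0)=0$ and $0\in\partial r(0)$, with $\|y_0\|,\|z_0\|\le1$.

The function $g=f-\frac12\|\cdot\|^2$ is convex and $\ell$-smooth with $\ell=\kappa-1$, and it is minimized at $0$. Put
$$a_t=\nabla g(y_t),\qquad p_t=y_t-\frac{a_t}\ell,\qquad E_t=g(y_t)-\frac{\|a_t\|^2}{2\ell}\ge0.$$
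We use the standard inequality [10, Theorem 2.1.5]
$$g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\frac{\|\nabla g(y')-\nabla g(y)\|^2}{2\ell}.$$
Apply it at $y=y_t$ with $y'=y_{t-1}$ and with $y'=0$, using the weights $\rho^2$ and $1-\rho^2$. This gives

$$E_t-\rho^2E_{t-1}\le\langle a_t,\,p_t-\rho^2p_{t-1}\rangle.\tag{14}$$

Define
$$v_{t+1}=\mathbf{prox}_{\alpha,r}(\rho z_t-\alpha a_t),\qquad\sigma_{t+1}=\rho z_t-\alpha a_t-v_{t+1}\in\alpha\,\partial r(v_{t+1}).$$
Fix $t\ge1$, and write $e_{t-1}=(e^y,e^z)$ and $w=v_{t+1}+\sigma_{t+1}$. Using $\alpha^2\ell=1-\alpha^2=\rho(1+\alpha)$, the recursion (7) becomes
$$z_t=v_t+e^z,\qquad y_t=\rho^2p_{t-1}+\frac\alpha{1+\alpha}(2v_t-\rho\sigma_t)+e^y,\qquad\alpha a_t=\rho v_t-w+\rho e^z.$$
Multiplying (14) by $1-\alpha^2$ and substituting, we obtain

$$(1-\alpha^2)(E_t-\rho^2E_{t-1})\le\rho^2\|v_t\|^2-\|w\|^2-\rho^3\langle v_t,\sigma_t\rangle+\rho^2\langle w,\sigma_t\rangle+\mathcal E_t,\tag{15}$$

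where $|\mathcal E_t|\le C\|e_{t-1}\|(\|v_t\|+\|\sigma_t\|+\|w\|+\|e_{t-1}\|)$.

Monotonicity of $\partial r$ gives $\langle v_t,\sigma_t\rangle\ge0$. Adding the subgradient inequalities around the cycle $0,v_t,v_{t+1}$ gives
$$\langle\sigma_t,v_{t+1}\rangle\le\langle\sigma_t,v_t\rangle+\langle\sigma_{t+1},v_{t+1}\rangle.$$
With $X_t=\langle v_t,\sigma_t\rangle+\frac12\|\sigma_t\|^2\ge0$, we therefore have
$$\langle w,\sigma_t\rangle\le X_t+X_{t+1},\qquad\|w\|^2=\|v_{t+1}\|^2+2X_{t+1}.$$

Define the Lyapunov function $V_t=(1-\alpha^2)E_{t-1}+\|v_t\|^2+X_t$. Then (15) yields
$$V_{t+1}\le\rho^2V_t+C\|e_{t-1}\|\big(\sqrt{V_t}+\sqrt{V_{t+1}}+\|e_{t-1}\|\big).$$
Completing the square gives $\sqrt{V_{t+1}}\le\rho\sqrt{V_t}+C\|e_{t-1}\|$. So $\rho^{-t}\sqrt{V_t}$ increases by at most $C/T$ per step.

Since $E_0$ and $\|v_1+\sigma_1\|$ are bounded by constants, $V_1\le C$. Hence $\sqrt{V_t}\le C\rho^t$ and $\|z_t\|\le C\rho^t$ for $1\le t\le T$. Finally, (7) gives $\|y_{t+1}\|\le\rho^2\|y_t\|+C\rho^t$, and so $\|y_t\|\le C\rho^t$. $\square$
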